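# Worst-case accuracy of the Moreau envelope in $\ell_0$ Haar wavelet inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Xu and Zeng recover an image from incomplete wavelet coefficients by minimizing the $\ell_0$ norm of its DCT-induced framelet coefficients, and they replace this norm by its Moreau envelope with parameter $\beta$. We determine the worst-case error of this replacement. We consider noiseless Haar coefficients with a fixed, sufficiently large number of decomposition levels, and $n$-pixel images with integer gray levels at most $\log^5(1/\beta)$. The largest difference between the two optimal values has order $n/\sqrt{\log(1/\beta)}$ for all small $\beta\ge e^{-cn}$, and the two models have the same minimizers for $\beta\le e^{-Cn}$. In the examples attaining the bound, the $\ell_0$ model recovers the image exactly, while the PSNR of every global minimizer of the envelope model is bounded by a constant. The examples use lost Haar coefficients to build a planar linear system that is almost consistent, yet remains inconsistent after many of its equations are removed.

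## 1. Introduction

Wavelet inpainting is the task of restoring an image after some of its wavelet coefficients have been lost in storage or transmission. In the absence of noise, an image $u\in\mathbb R^n$ is to be recovered from

$$f=PWu, \tag{1}$$

where $W$ is an orthogonal wavelet matrix and $P$ selects the coefficients that were received.

Total variation was applied to this problem in [4], and the $\ell_1$ norm under a framelet generated by the discrete cosine transform (DCT) was used for inpainting in [9]. Writing $D$ for such a framelet, Shen, Xu and Zeng [13] proposed the model

$$\min\{\|DW^\top y\|_0: Py=f\}. \tag{2}$$

For computation they replaced the $\ell_0$ norm by its Moreau envelope, which gives

$$\min\Big\{\sum_i\min\Big\{\frac{(DW^\top y)_i^2}{2\beta},\,1\Big\}: Py=f\Big\}. \tag{3}$$

Their algorithm lowers $\beta$ geometrically. They observed better images for smaller $\beta$ and attributed this to the shrinking discrepancy between (3) and (2), but they did not estimate that discrepancy.

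The summands in (3) are the truncated quadratics of Blake and Zisserman [2], and minimizing a sum of such terms is NP-hard in general [1]. Related quadratic penalties for $\ell_0$ framelet models were studied in [5,16,17], with emphasis on the convergence of algorithms. For other approximations of the $\ell_0$ norm, exactness theorems are known. The capped $\ell_1$ and SCAD penalties are exact for suitable parameters [8], the $\ell_p$ problem solves the $\ell_0$ problem when $p$ is below a threshold depending on the data [11], and $\ell_0$-penalized least squares has an explicit exact relaxation [14]. For rational data, the determinant bounds of linear programming [12] show that an exponentially small parameter suffices. These results do not describe the error before exactness sets in, and we know of no earlier rate for model (3).

In this paper we find this rate for the DCT-induced framelet of any odd size $L\ge 3$ and the Haar transform with a fixed number $s$ of levels. For integer gray levels at most a small power of $1/\beta$, we prove that the optimal values of (2) and (3) differ by

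$$O\big(n/\sqrt{\log(1/\beta)}\,\big),$$

and that the minimizers coincide when $\beta\le e^{-Cn}$. Our main result is that neither statement can be improved, apart from constants, once $s\ge s_0(L)$. For every small $\beta\ge e^{-cn}$ we construct a selection matrix and an image with $O(\log^4(1/\beta))$ gray levels that attain the bound. Model (2) recovers this image exactly, and every global minimizer of (3) is far from it. Thus an error of at most $\varepsilon$ per pixel in the optimal value can require $\beta\le\exp(-c/\varepsilon^2)$, however well (3) is solved.

The upper bound combines two familiar ideas: an arithmetic lower bound for determinants, as in [10,12], and the cutting of a planar problem into squares, as in [3,6]. The difficulty in the lower bound is the square root. A chain of $k^2$ halvings produces an inconsistency of size $2^{-k^2}$ in an area of order $k^2$, but deleting one equation repairs it. Such chains suggest the rate $n/\log(1/\beta)$. We obtain an equally small inconsistency in the same area whose repair requires a number of deletions proportional to $k$.

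The rest of the paper has seven sections. Section 2 fixes the setting, and Section 3 proves the upper bound. We construct the linear system in Section 4 and express it through lost Haar coefficients in Section 5. Section 6 contains the lower bound. Section 7 treats continuation and other penalties, and Section 8 concludes.

## 2. The inpainting model and its envelope

We specify in this section the matrices $W$ and $D$ and the quantity to be estimated.

Images have size $N\times N$, where $n=N^2$ and $2^s$ divides $N$. The dyadic squares of side $2^s$ are called *cells*. The matrix $W$ is the orthogonal two-dimensional Haar transform with $s$ levels, so each of its atoms is supported in one cell.

For odd $L\ge3$, the DCT-induced filters of [13] are

$$h_a[i]=\frac{\delta_a}{L}\cos\frac{(a-1)(2i-1)\pi}{2L},\qquad a,i=1,\dots,L,$$

where $\delta_1=1$ and $\delta_a=\sqrt2$ for $a\ge2$. The matrix $D$ has $q=L^2n$ rows. Up to sign, each row applies a filter $h_a\otimes h_b$ to an $L\times L$ *window* of the symmetrically extended image. We shall use the facts

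$$\sum_ih_1[i]=1,\qquad \sum_ih_a[i]=0\ \ (a\ge2),\qquad \|h_a\|_1\le1,\qquad |h_a[1]|=|h_a[L]|>0. \tag{4}$$

We put $\gamma:=\min_a h_a[1]^2\in(0,1)$.

Let $J_0$ and $J_\beta$ be the objective functions of (2) and (3), and let $\mathcal C:=\{y:Py=PWu\}$. Both functions attain their minima on $\mathcal C$. Indeed, $J_0$ takes finitely many values, and $J_\beta$ is the minimum of finitely many nonnegative convex quadratics. Since $J_\beta\le J_0$, the *approximation error*

$$\Delta_\beta(u,P):=\min_{\mathcal C}J_0-\min_{\mathcal C}J_\beta$$

is nonnegative.

No bound tending to zero with $\beta$ can hold uniformly over real images. Multiplying $u$ by a small positive number leaves $\min J_0$ unchanged and makes $\min J_\beta$ arbitrarily small. We therefore consider *digital images*, whose gray levels are nonnegative integers.

Throughout, minimizers are global, and $c$, $C$, $\beta_0$ denote positive constants that depend only on $L$ and $s$.

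## 3. An upper bound for the approximation error

The aim of this section is to turn small framelet coefficients into exact zeros. We start with a rounding lemma.

**Lemma 1.** *Let $\mathcal A$ be a finite set of real algebraic numbers and $\nu$ a positive integer. There is $K=K(\mathcal A,\nu)\ge2$ with the following property. Let $A$ have $d$ columns and at most $\nu$ nonzero entries in each row, all in $\mathcal A$. Let $H\ge1$, and let each entry of $b$ be a sum of at most $\nu$ products of an element of $\mathcal A$ and an integer of modulus at most $H$. If*

$$\|Ax+b\|_\infty\le\delta<K^{-(d+1)}H^{-K},$$

*then there is $x'$ with $Ax'+b=0$ and $\|x'-x\|_\infty\le K^{d+1}\delta$.*

**Proof.** After multiplication by a fixed integer, we may assume that $\mathcal A$ consists of algebraic integers in a number field of degree $e$. The constants $K_1,K_2,K_3\ge1$ below depend only on $\mathcal A$ and $\nu$.

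By Hadamard's inequality, every conjugate of a minor of $[A\ \ b]$ has modulus at most $K_1^{d+1}H$. The product of the $e$ conjugates of a nonzero minor is a nonzero integer. Hence a nonzero minor has modulus at least $(K_1^{d+1}H)^{1-e}$. For minors of $A$, both bounds hold with $H=1$.

Let $A_0$ be a nonsingular submatrix of $A$ of order $\operatorname{rank}A$. If $A=0$, take $A_0$ empty with determinant $1$. Cramer's rule gives $\|A_0^{-1}\|_\infty\le K_2^{d+1}$. Adjust the coordinates of $x$ in the columns of $A_0$ so that the equations in the rows of $A_0$ hold exactly. The resulting $x'$ satisfies

$$\|x'-x\|_\infty\le K_2^{d+1}\delta,\qquad \|Ax'+b\|_\infty\le K_3^{d+1}\delta .$$

Every other row of $A$ is a combination of the chosen rows. Its residual at $x'$ is therefore, up to sign, a minor of $[A\ \ b]$ divided by $\det A_0$. If this residual is nonzero, its modulus is at least $(K_1^{d+1}H)^{-e}$. That is impossible when $K\ge\max\{2,e,K_2,K_3K_1^e\}$. $\square$

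**Theorem 1.** *For every odd $L\ge3$ and every $s\ge1$ there are $c,C,\beta_0$ such that the following statements hold for $0<\beta\le\beta_0$, every selection matrix $P$, and every digital image $u$ with gray levels at most $\beta^{-c}$:*

(i) $\Delta_\beta(u,P)\le Cn/\sqrt{\log(1/\beta)}$.

(ii) *If $\beta\le e^{-Cn}$, then $\Delta_\beta(u,P)=0$, and models (2) and (3) have the same minimizers.*

**Proof.** The entries of $D$ and $DW^\top$ lie in a finite set of algebraic numbers, and their rows have boundedly many nonzero entries. Both the set and the bound depend only on $L$ and $s$. Let $K$ be the corresponding constant in Lemma 1, and set $c:=1/(4K)$. Let $\ell$ be the largest multiple of $2^s$ with

$$\sqrt2\,\beta^{1/4}<K^{-(\ell^2+1)}.$$

For small $\beta$, the number $\ell$ is at least a constant multiple of $\sqrt{\log(1/\beta)}$.

Fix $y\in\mathcal C$. Then $DW^\top y=Ax+Du$, where $A$ consists of the columns of $DW^\top$ belonging to the lost coefficients and $x$ is the corresponding part of $y-Wu$. Let

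$$\Omega:=\{i:|(DW^\top y)_i|<\sqrt{2\beta}\},$$

so that $J_\beta(y)\ge q-|\Omega|$.

Cut the image along a grid of spacing $\ell$, and discard the rows of $D$ whose support meets more than one piece. The number $E$ of discarded rows is at most $2L^3n/\ell$, and $E=0$ if $\ell\ge N$. The remaining rows in $\Omega$ split into systems with disjoint sets of unknowns, one system for each piece. Each system has at most $\ell^2$ unknowns and holds within $\sqrt{2\beta}$. By Lemma 1 with $H=\beta^{-c}$, each has an exact solution. Consequently,

$$\min_{\mathcal C}J_0\le q-|\Omega|+E\le J_\beta(y)+E. \tag{5}$$

This proves Item (i).

If $\beta\le e^{-Cn}$ with $C$ large, then $E=0$, and so $\Delta_\beta(u,P)=0$. For a minimizer $y$ of $J_\beta$, equality holds throughout (5). All coefficients in $\Omega$ then vanish, whence $J_0(y)=J_\beta(y)$ and $y$ minimizes $J_0$. Conversely, a minimizer of $J_0$ minimizes $J_\beta$, because $J_\beta\le J_0$ and the two minima agree. $\square$

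## 4. A nearly consistent linear system

We construct in this section the system behind the lower bound. The sequence $1/(Q+j)$ is extremely close to a polynomial when $Q$ is large, although none of its finite differences vanishes. Our system computes this sequence and demands that its differences of order $k$ be zero.

Let $k\ge2$ and $Q:=4^k$. At each *site* $(i,j)$ with $0\le i\le4k$ and $1\le j\le2k$ we place variables $t_{i,j}$ and $w_{i,j}$. We also place $p_{i,j}$ if $i\le2k+j$, and $v_{i,j}$ if $i\le k$ and $j\le2k-i$. The homogeneous system $\mathcal S_k$ consists of the following equations, each imposed whenever its variables exist:

$$t_{i,j+1}=t_{i,j}, \tag{6}$$

$$\begin{gathered}
t_{i+1,j}=t_{i,j},\qquad w_{i+1,j}=w_{i,j},\qquad p_{0,j}=w_{0,j},\qquad v_{0,j}=w_{0,j},\\
p_{i+1,j}=\begin{cases}2p_{i,j},&i<2k,\\ p_{i,j}+w_{i,j},&i\ge2k,\end{cases}\qquad p_{2k+j,j}=t_{2k+j,j},
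\end{gathered}\tag{7}$$

$$v_{i+1,j}=v_{i,j}-v_{i,j+1}, \tag{8}$$

$$v_{k,j}=0. \tag{9}$$

If the equations (7) hold in column $j$, then $t_{i,j}$ is independent of $i$ and $v_{0,j}=t_{0,j}/(Q+j)$. The positive numbers

$$r_{i,j}:=\frac{i!}{(Q+j)(Q+j+1)\cdots(Q+j+i)}$$

satisfy $r_{0,j}=1/(Q+j)$ and $r_{i+1,j}=r_{i,j}-r_{i,j+1}$.

**Lemma 2.** *There is an assignment with all $t_{i,j}=1$ that satisfies (6)–(8) exactly and each of the $k$ equations (9) within $2^{-k^2}$.*

**Proof.** Take $w_{i,j}=1/(Q+j)$ and $v_{i,j}=r_{i,j}$, and define $p_{i,j}$ by (7). Then $0<r_{k,j}\le(k/4^k)^k\le2^{-k^2}$. $\square$

In contrast, an exact solution with all $t_{0,j}=1$ exists only after many equations are deleted. The proof uses the classical counting of weak sign changes (see [7]).

**Lemma 3.** *If an assignment violates $F$ equations of $\mathcal S_k$, then $t_{0,j}\ne0$ for at most $8F$ indices $j$. If $F=0$, the assignment is zero.*

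**Proof.** If $F\ge(k-1)/2$, then $8F\ge2k$ and there is nothing to prove. Assume that $F<(k-1)/2$.

In some row all the equations (6) hold. Let $\tau$ be the common value of $t$ in that row. Let $F_1$ be the number of columns containing a violated equation of (7), and $F_2$ the number of violated equations among (8) and (9). In each of the other $2k-F_1$ columns, $t_{0,j}=\tau$ and $v_{0,j}=\tau r_{0,j}$. We claim that $\tau=0$.

For a finite real sequence $z$, let $\operatorname{alt}(z)$ be the largest length of a subsequence whose terms are alternately nonnegative and nonpositive, starting with either sign. This quantity has two properties.

First, passing from $(z_j)$ to $(z_j-z_{j+1})$ lowers it by at most one. Indeed, the differences between two consecutive positions $j<j'$ of such a subsequence sum to $z_j-z_{j'}$. One of these differences therefore has the weak sign assigned to $z_j$.

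Second, changing one entry lowers it by at most two, since we may delete that entry and a neighboring term from the subsequence.

Consider the rows $z^i:=(v_{i,j}-\tau r_{i,j})_j$. The row $z^0$ has at least $2k-F_1$ zeros, so $\operatorname{alt}(z^0)\ge2k-F_1$. The row $z^{i+1}$ is the difference sequence of $z^i$, except where (8) is violated. The row $z^k$ equals $(-\tau r_{k,j})_j$, except where (9) is violated. Hence

$$\operatorname{alt}\big((-\tau r_{k,j})_j\big)\ge(2k-F_1)-k-2F_2\ge k-2F>1 .$$

If $\tau\ne0$, this sequence has one strict sign and the left side equals $1$. Thus $\tau=0$, and at most $F_1\le F$ of the values $t_{0,j}$ are nonzero.

When $F=0$, all $t_{i,j}$ vanish. Equations (7) and (8) then force the other variables to vanish. $\square$

## 5. Networks of lost Haar coefficients

The purpose of this section is to express $\mathcal S_k$ by a pattern of lost coefficients.

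Each cell has four quadrants of side $m:=2^{s-1}$. Its four coarsest Haar atoms, namely the scaling atom and three detail atoms, are constant on the quadrants. We normalize them to take the values $\pm1$. Only coefficients of these atoms will be lost. A *state* $x$ assigns a real multiple to each lost atom. The feasible images are then $u+X(x)$, where $X(x)$ is the corresponding combination of atoms.

Color the cells as a checkerboard. The north, east, south and west *ports* of a black cell are its NE, SE, SW and NW quadrants, respectively. Those of a white cell are its NW, NE, SE and SW quadrants. The facing ports of two adjacent cells then share a side of length $m$, and opposite ports of one cell are diagonally opposite quadrants.

The *value* of a port is the value of $X(x)$ on it. We use four types of cells.

| Type | Lost atoms | Possible port values |
|---|---|---|
| ground | none | all four are zero |
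| junction | scaling | all four are equal |
| crossing | scaling and diagonal detail | north $=$ south, east $=$ west |
| adder | the three details | the four values sum to zero |

A *network* is a square array of cells of these types together with a set of *links*. A link is a pair of facing ports that do not both belong to ground cells. Its *discrepancy* is the difference of the two port values. This is a linear form in $x$ with at most six nonzero coefficients, each equal to $\pm1$.

**Lemma 4.** *There is an absolute integer $\kappa$ such that, for every $k\ge2$, there is a network of $\kappa k\times\kappa k$ cells with the following properties. Its boundary cells are ground cells. Each variable of $\mathcal S_k$ is read from a junction of its own, and the junction of each $t_{0,j}$ has a ground neighbor to which it is not linked. Moreover:*

(i) *If all but $F$ discrepancies of a state have modulus at most $\delta\ge0$, then all but $\kappa F$ equations of $\mathcal S_k$ hold within $\kappa\delta$.*

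(ii) *Only the zero state has all discrepancies equal to zero.*

(iii) *There is a state with all $t_{i,j}=1$ that has at most $k$ nonzero discrepancies, each of modulus at most $2^{-k^2}$.*

**Proof.** After writing $2p$ as $p+p$, every equation says that a sum of at most three signed variables is zero. These variables lie at equal or neighboring sites, and each variable occurs a bounded number of times.

We first build a graph of degree at most four. For each variable, take a junction and attach to it a bounded tree of junctions with one outgoing edge for each occurrence. For each equation, take an adder and join it to the trees of its variables. Join its unused ports, of which there is at least one, to ground vertices. To produce a minus sign, insert on the relevant edge an adder whose other two ports are joined to ground vertices.

Each site carries boundedly many vertices, and edges join sites at bounded distance. We draw this graph by the usual grid routing (cf. [15]). Give each site a tile of constant size. Give each vertex a band of rows and a band of columns through its tile, disjoint from the bands of all other vertices at nearby sites. Route each edge along a private row of one end and a private column of the other. The edges at a vertex are brought to its ports inside the square where its two bands meet, and a neighbor of each variable junction is left unused. The edges become lattice paths of bounded length that meet only at their ends or by crossing straight through each other.

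Now regard the lattice points as cells. An interior point of exactly one path becomes a junction, an interior point of two paths becomes a crossing, and unused points become ground cells. Link consecutive cells on each path, and pad the array with ground cells.

The residual of an equation is a signed sum of boundedly many discrepancies, and each link enters boundedly many of these sums. This proves Item (i).

If all discrepancies vanish, then all variables vanish by Lemma 3. The value zero propagates along the paths to every port, and the port values determine the state. This proves Item (ii).

For Item (iii), propagate the assignment of Lemma 2 along the paths. At the adder of each equation (9), let one port joined to ground absorb the residual. $\square$

## 6. The lower bound

We now choose an image for which the framelet coefficients enforce the links and little else. We work on one copy of the network of Lemma 4, which we call a *block*.

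### 6.1. The image

Call the links of Lemma 4 *strong*. Let $H$ be a positive integer, to be chosen in Lemma 5. For each $j$, add a *weak* link between the junction of $t_{0,j}$ and its unlinked ground neighbor, and define its discrepancy to be $t_{0,j}-H$.

To each link we attach a *gate*, a rectangle of pixels placed at the middle of the common side of its two ports. The gate measures $L$ pixels across that side, one in the first port and $L-1$ in the second. Along the side it measures $g$ pixels for a strong link and $g'$ pixels for a weak link. We shall have

$$L\le g'\le g\le m/2,\qquad m\ge16L. \tag{10}$$

In particular, no window meets two gates.

The image is built from independent random variables, uniform on $\{0,\dots,H-1\}$. Each pixel outside the gates receives its own variable. Each line of $L$ pixels across a gate receives one common variable. In a weak gate we add $H$ to the pixels on the ground side. All gray levels are less than $2H$.

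A framelet coefficient of $u+X(x)$ can depend on $x$ only if its window meets a non-ground cell. Such windows lie inside the block. Consider first a window contained in a gate, with the filter $h_a$ across the gate, $a\ge2$, and the filter $h_b$ along it. By (4), the coefficient vanishes identically if $b\ge2$. If $b=1$, it equals $\pm h_a[1]$ times the discrepancy of the link. Thus a strong link and a weak link own, respectively,

$$\mu:=(L-1)(g-L+1)\quad\text{and}\quad\mu':=(L-1)(g'-L+1)$$

*link coefficients*. The modulus of each lies between $\gamma$ and $1$ times that of the discrepancy.

All remaining coefficients whose windows meet a non-ground cell are called *incidental*. The next lemma shows that few of them can be made small. Put $\Lambda:=16L^4$.

**Lemma 5.** *There are $H\le Ck^8$ and an outcome of the random image with the following property. If a state has $r$ strong links with nonzero discrepancy, then at most $2\Lambda r$ incidental coefficients have modulus at most $1$.*

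**Proof.** Let $M\le Ck^2$ bound both the number of links and the number of incidental coefficients. Write an incidental coefficient as $b_i+\varphi_i(x)$, where $b_i$ is random and $\varphi_i$ is a fixed linear form.

Each $b_i$ involves some random variable with a factor of modulus at least $\gamma$. If the window is not contained in a gate, then one of its corners lies outside all gates, and we use the variable of that corner. Otherwise the filter across the gate is $h_1$, and we use the variable of the first line of the window. In both cases the assertion follows from (4). Hence, for $r\le M$, the probability that $b_i$ lies in a given interval of length $2(r+1)$ is at most

$$\frac{2(r+1)/\gamma+1}{H}\le\frac{5M}{\gamma H}. \tag{11}$$

Call two coefficients *separated* if the positions of their windows differ by at least $2L$ in some coordinate. Separated coefficients involve disjoint sets of random variables. Any collection of more than $2\Lambda r$ coefficients contains $2r+1$ pairwise separated ones, by greedy selection.

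Fix a set $R$ of $r$ strong links and a set $S$ of $2r+1$ pairwise separated incidental coefficients. Let $U_R$ be the space of states whose strong discrepancies vanish outside $R$. By Item (ii) of Lemma 4, $\dim U_R\le r$.

Among the restrictions of the $\varphi_i$, $i\in S$, to $U_R$, choose a basis of their span with maximal volume, and let $S_0$ be its index set. Then $|S_0|\le r$. By Cramer's rule, on $U_R$ we have

$$\varphi_i=\sum_{j\in S_0}\theta_{ij}\varphi_j,\qquad |\theta_{ij}|\le1 .$$

These choices do not depend on the random image.

If some $x\in U_R$ makes all coefficients in $S$ at most $1$ in modulus, then

$$\Big|b_i-\sum_{j\in S_0}\theta_{ij}b_j\Big|\le r+1\qquad\text{for all } i\in S\setminus S_0 .$$

Condition on the $b_j$ with $j\in S_0$. By independence and (11), this event has probability at most $(5M/(\gamma H))^{r+1}$.

There are at most $M^{3r+1}$ pairs $(R,S)$. With $H:=\lceil15M^4/\gamma\rceil$, the probability that the asserted property fails is therefore at most

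$$\sum_{r\ge0}\Big(\frac{5M^4}{\gamma H}\Big)^{r+1}\le\frac12. \qquad\square$$

### 6.2. The main theorem

With these lemmas in hand, we can compare the two models on this image.

**Theorem 2.** *For every odd $L\ge3$ there is $s_0$ such that, for every $s\ge s_0$, there are $c,C,\beta_0$ with the following property. Whenever $e^{-cn}\le\beta\le\beta_0$, there exist a positive integer $H\le C\log^4(1/\beta)$, a digital image $u$ with gray levels less than $2H$, and a selection matrix $P$ such that:*

(i) *$Wu$ is the unique minimizer of model (2).*

(ii) $\Delta_\beta(u,P)\ge cn/\sqrt{\log(1/\beta)}$.

(iii) *Every minimizer $y$ of model (3) satisfies $\|W^\top y-u\|_2^2\ge cnH^2$.*

**Proof.** We first choose the constants. Let $K$ be the constant of Lemma 1 for $\mathcal A=\{\pm1\}$ and $\nu=6$. Choose an absolute $\eta\in(0,1)$ such that $K^{3\lceil\eta k\rceil^2+1}\le2^{k^2/4}$ for all large $k$, and put $\kappa':=2\kappa^2/\eta$. Next choose $g'$ and $g$, depending only on $L$, so that

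$$\mu'\ge6\Lambda\kappa',\qquad \mu>2\Lambda+8\kappa\mu'. \tag{12}$$

Choose $s_0$ so that (10) holds for all $s\ge s_0$. Finally, set

$$k:=\Big\lceil\sqrt{\log_2(1/\beta)}\,\Big\rceil,\qquad\text{so that}\qquad 2^{-k^2}\le\beta<2^{-(k-1)^2}.$$

By decreasing $\beta_0$ we may assume that $k$ is as large as needed.

Take the block given by Lemma 5. If $\beta\ge e^{-cn}$ with $c$ small, the image has room for at least a constant multiple of $n/k^2$ disjoint copies of it. Set the other pixels to zero, and lose no other coefficients.

Each of $J_0$ and $J_\beta$ is a constant plus a sum of identical functions of the states of the blocks. The constant for $J_\beta$ does not exceed that for $J_0$. It therefore suffices to study one block. We write $G_0(x)$ and $G_\beta(x)$ for the contributions of its link coefficients and its $I$ incidental coefficients.

We begin with Item (i). At $x=0$, all strong discrepancies vanish and all $2k$ weak discrepancies are nonzero. By Lemma 5 with $r=0$, no incidental coefficient vanishes. Thus

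$$G_0(0)=I+2k\mu'.$$

A state $x\ne0$ has $F\ge1$ nonzero strong discrepancies. By Lemmas 3 and 4, at most $8\kappa F$ of the $t_{0,j}$ are nonzero, so at most $8\kappa F$ weak discrepancies vanish. Lemma 5 and (12) give

$$G_0(x)\ge(I-2\Lambda F)+\mu F+\mu'(2k-8\kappa F)>G_0(0).$$

This proves Item (i).

We turn to Item (ii). Let $\hat x$ be $H$ times the state in Item (iii) of Lemma 4. Its weak discrepancies vanish. At most $k$ of its strong discrepancies are nonzero, and each has modulus at most $H2^{-k^2}$. Since $H\le Ck^8$, for large $k$ we obtain

$$G_\beta(\hat x)\le I+\frac{k\mu H^2\,2^{-2k^2}}{2\beta}\le I+k\mu H^2\,2^{-k^2}\le I+1. \tag{13}$$

Each block thus contributes at least $2k\mu'-1\ge k$ to $\Delta_\beta(u,P)$. Summing over the blocks proves Item (ii).

Finally we prove Item (iii). Let $x$ minimize $G_\beta$, and put $\delta:=\sqrt{2\beta}/\gamma$. Let $F$ and $F'$ be the numbers of strong and weak links whose discrepancies exceed $\delta$ in modulus. Every link coefficient of these links contributes $1$ to $G_\beta(x)$.

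To count the small incidental coefficients, we round $x$. Cut the block along a grid of spacing $\lceil\eta k\rceil$ cells. At most $\kappa'k$ links are cut, and each piece has at most $3\lceil\eta k\rceil^2$ unknowns. In each piece, apply Lemma 1 with zero right-hand side to the strong links whose discrepancies have modulus at most $\delta$. We obtain a state $x'$ with at most $F+\kappa'k$ nonzero strong discrepancies and

$$\|x'-x\|_\infty\le2^{k^2/4}\delta .$$

The right side tends to zero as $k\to\infty$, which also verifies the hypothesis of Lemma 1.

By (4), passing from $x$ to $x'$ changes each framelet coefficient by at most $3\|x'-x\|_\infty$. For large $k$, an incidental coefficient of modulus less than $\sqrt{2\beta}$ at $x$ therefore has modulus at most $1$ at $x'$. By Lemma 5, there are at most $2\Lambda(F+\kappa'k)$ such coefficients. Together with (13), this yields

$$I+1\ge G_\beta(x)\ge I-2\Lambda(F+\kappa'k)+\mu F+\mu'F'.$$

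Hence $(\mu-2\Lambda)F+\mu'F'\le3\Lambda\kappa'k$. By (12),

$$F'\le k/2\qquad\text{and}\qquad\kappa F\le k/2 .$$

By Item (i) of Lemma 4, all but at most $k/2$ equations of $\mathcal S_k$ hold within $\kappa\delta$. So there is a row in which all equations (6) hold within $\kappa\delta$, and there are at least $3k/2$ columns in which all equations (7) do. Since $F'\le k/2$, one of these columns has $|t_{0,j}-H|\le\delta$.

Every site in any of these columns can be reached from that site in at most $10k$ steps along these columns and the chosen row. At all such sites,

$$|t_{i,j}-H|\le(10k\kappa+1)\delta\le H/2 .$$

Thus $X(x)\ge H/2$ on at least $k^2$ cells of each block. Summing over the blocks proves Item (iii). $\square$

Item (iii) says that the PSNR of every minimizer of (3), computed with peak value $2H$, is at most a constant independent of $n$ and $\beta$.

## 7. Connection to continuation and other penalties

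We collect in this section some consequences of the two theorems.

Let $\Gamma(n,\beta)$ be the largest value of $\Delta_\beta(u,P)$ over all selection matrices and all digital images with gray levels at most $\log^5(1/\beta)$. For small $\beta$, this class contains the images of Theorem 2 and satisfies the hypothesis of Theorem 1.

**Corollary 1.** *Let $L\ge3$ be odd, $s\ge s_0(L)$ and $\beta\le\beta_0$. Then*

$$\frac{cn}{\sqrt{\log(1/\beta)}}\le\Gamma(n,\beta)\le\frac{Cn}{\sqrt{\log(1/\beta)}}\qquad\text{for }\beta\ge e^{-cn},$$

*and $\Gamma(n,\beta)=0$ for $\beta\le e^{-Cn}$.*

Algorithm 2 of [13] multiplies $\beta$ by a fixed $\rho<1$ at each stage. In the setting of Corollary 1, the model reached after $j$ stages has worst-case error of order $j^{-1/2}$ per pixel, for large $j$ up to a constant multiple of $n$. A number of stages proportional to $n$ is necessary and sufficient to guarantee that this model is equivalent to (2).

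The rate does not depend on the quadratic shape of the envelope. The next result covers the capped $\ell_1$, SCAD and minimax concave penalties, normalized to reach the value $1$ at $\sqrt{2\beta}$.

**Proposition 1.** *Let $\phi:\mathbb R\to[0,1]$ satisfy $\phi(t)=1$ for $|t|\ge1$ and $\phi(t)\le C_\phi|t|$ for all $t$. Then Corollary 1 remains true, with constants that may also depend on $C_\phi$, when $\min_{\mathcal C}J_\beta$ is replaced by*

$$\inf_{y\in\mathcal C}\sum_i\phi\big((DW^\top y)_i/\sqrt{2\beta}\big).$$

**Proof.** The new objective lies between $q-|\Omega|$ and $J_0(y)$, so (5) gives the upper bounds. For the lower bound, only (13) changes. The link coefficients of $\hat x$ now contribute at most

$$C_\phi k\mu H2^{-k^2}/\sqrt{2\beta}\le C_\phi k\mu H2^{-k^2/2},$$

which is at most $1$ for large $k$. $\square$

## 8. Conclusion

We have determined the worst-case accuracy of the Moreau envelope model for noiseless Haar inpainting with the DCT-induced framelet. For digital images with gray levels at most $\log^5(1/\beta)$ and a fixed, sufficiently large number of levels, the error in the optimal value has order $n/\sqrt{\log(1/\beta)}$ until $\beta$ is exponentially small in $n$. Throughout that range, the envelope model can fail on an image that the $\ell_0$ model recovers exactly.

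The upper bound holds for every fixed number of levels. The lower bound uses a large $s_0(L)$, a designed pattern of losses and a slowly growing range of gray levels. It therefore does not cover the experiments of [13], which use one or three levels, random losses and 8-bit images. The exact rate in that setting remains open.
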